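# On the Number of Continuous Messages Needed to Maximize a Sum of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processing element must approximate, within $\varepsilon$, the maximum of the sum of $m\ge2$ functions on $[0,1]^p$. Each function is $k$-Lipschitz in the maximum norm and is stored at its own memory element. We let the processing element ask a memory for any continuous functional of the stored function, and not only for a point value. Let $R=mk/\varepsilon\ge4$. We prove that the worst-case number of real-valued messages needed by deterministic adaptive protocols is
$$(m-1)\,p\,\bigl(\log_2R+O(\log\log R)\bigr),$$
with an absolute implied constant. To leading order as $R\to\infty$, it is therefore optimal to reconstruct all the functions but one and to put a single question to the last memory. For fixed $p$ and $1\le r\le p\log_2(R/384)$, we also show that the complexity of $r$-round protocols is of order $mrR^{p/r}$.

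*Key Words:* Lipschitzian optimization; communication complexity; continuous information; direct sum; covering dimension.

## 1. INTRODUCTION

Five shopkeepers each keep a ledger of their takings on $N$ days. An auditor wants to know, approximately, the largest total taken by the five shops on a single day. She may ask any shopkeeper for any real number that depends continuously on his ledger. Continuity is there to stop him from packing the whole ledger into the digits of one answer.

With a single shop she would simply ask for the largest entry. With five, the separate maxima are of little use, because they may fall on different days. A remarkable result of Krieg, Novak, and Ullrich (2024) helps: a ledger can be learned to any prescribed accuracy with about $\log_2N$ adaptively chosen questions. The auditor can thus learn four ledgers, describe them to the fifth shopkeeper, and ask him for the result. This takes about $4\log_2N$ questions. But she wanted one number, and she has obtained four complete ledgers. Could she save questions by learning only a little about each shop, and letting every answer shape her questions to the others?

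We study this question in the coordinated model of Mesbahi and Papavassilopoulos (2000). There, $m$ memory elements store $k$-Lipschitz functions $f_1,\dots,f_m$ on $[0,1]^p$, and a processing element approximates $\max\sum_jf_j$ within $\varepsilon$. Their messages are function values. For fixed $p$, they find that the number needed is of order $m(mk/\varepsilon)^p$ and that adaption does not help. One of their motivations is a controller that receives functionals of the environment from several sensors. It is natural to ask what happens to their direct-sum formula when these functionals are restricted only by continuity.

The formula cannot survive in its original form, since one function now costs one message. We show that another direct-sum theorem takes its place. For deterministic protocols, and to leading order as $mk/\varepsilon\to\infty$, the problem costs as much as $m-1$ separate reconstructions. This holds uniformly in $m\ge2$ and $p$. We also determine, up to factors depending on $p$, how the cost falls as more rounds of questions are allowed.

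After a review of earlier work, Section 2 gives the model and the results. Section 3 contains the proofs, and Section 4 lists what remains open.

### 1.1. Related Works

Real-valued messages were studied by Abelson (1980) and by Luo and Tsitsiklis (1991), who considered exact computation with smooth messages. Their lower bounds are local and rest on derivatives. Such arguments do not apply to our setting, where the output is approximate and the choice of a question may depend discontinuously on earlier answers. For messages made of bits, there are direct-sum results in the coordinator model by Phillips, Verbin, and Zhang (2012) and by Braverman *et al.* (2013). These rest on probability and information, and one continuous message can carry any number of bits.

The closest work concerns adaptive continuous measurements of a *single* input. Krieg, Novak, and Ullrich (2024) recover a vector in $\mathbb R^N$ to any prescribed accuracy from $\lceil\log_2N\rceil+1$ measurements; see also Krieg and Ullrich (2026, Section 10.3). Our upper bounds are applications of their method. Ullrich (2026) proved a Borsuk–Ulam theorem for adaptive measurements, which shows that logarithmically many are necessary for recovery.

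Our processing element is not required to recover anything, so a recovery bound does not apply to each memory separately. One can force a recovery by giving two memories opposite functions, as in the usual fooling-set argument, and we do this for protocols with few rounds. That device accounts for one recovery per *pair* of memories. The main contribution of this paper is an adversary that accounts for $m-1$ recoveries, in whatever way the questions are distributed and interleaved. We know of no earlier direct-sum theorem for this kind of information.

Several ingredients are borrowed. Lemma 6 is Gromov's (1988) argument on the widths of fibers, in the form given by Balitskiy and Berdnikov (2020, Theorem 2.1). Combining a map to the nerve of a cover with Brouwer's theorem is classical in dimension theory. The covering statement in Section 3.5 is a relative of Lebesgue's theorem and of its refinements by Karasev (2013). Rounding with few fractional coordinates goes back to Beck and Fiala (1981), and our potential is in the style of Erdős and Selfridge (1973).

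## 2. PRELIMINARIES AND THE MAIN RESULT

Throughout, $\log$ is the logarithm to base 2 and $\|\cdot\|$ is the maximum norm. Let $F_k$ be the set of real functions on $[0,1]^p$ with $|f(x)-f(x')|\le k\|x-x'\|$, equipped with the uniform metric. The memory element $\mathrm{ME}_j$ stores $f_j\in F_k$, for $j=1,\dots,m$. The processing element (PE) has to approximate
$$z:=\max_{x\in[0,1]^p}\sum_{j=1}^mf_j(x).\tag{2.1}$$

A *question* consists of an index $j$ and a continuous map $\lambda:F_k\to\mathbb R$. Its answer $\lambda(f_j)$ counts as one message. A *protocol* is deterministic. Its next question, its decision to stop, and its output are arbitrary functions of the answers received so far. An *$\varepsilon$-protocol* has error at most $\varepsilon$ on every input.

Let $\Gamma_m(\varepsilon,k)$ be the least worst-case number of messages of an $\varepsilon$-protocol. Let $\Gamma_m^{(r)}(\varepsilon,k)$ be the same quantity for protocols with at most $r$ *rounds*. In a round, the PE submits a batch of questions determined by the answers from earlier rounds. Thus $r=1$ is the nonadaptive case. Put
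$$R:=mk/\varepsilon.$$

**THEOREM 1.** *For $m\ge2$, $p\ge1$, and $R\ge4$,*
$$(m-1)\,p\,(\log R-3\log\log R-15)\ \le\ \Gamma_m(\varepsilon,k)\ \le\ (m-1)(p\log R+2).\tag{2.2}$$

In particular, $\Gamma_m(\varepsilon,k)/((m-1)p\log R)\to1$ as $R\to\infty$, however $m\ge 2$ and $p$ vary with $R$.

**THEOREM 2.** *For $m\ge2$, $p\ge1$, $r\ge1$, and $R\ge384$,*
$$\frac{mr}{6}\Bigl(\Bigl(\frac R{384}\Bigr)^{p/r}-1\Bigr)\ \le\ \Gamma_m^{(r)}(\varepsilon,k)\ \le\ 4mr\,R^{p/r}.\tag{2.3}$$

When $r\le p\log(R/384)$, the two sides of (2.3) differ by a factor of at most $48\cdot384^{p/r}$. So for fixed $p$ and large $R$, nonadaptive continuous questions are no better in order than function values. A second round already reduces the cost from order $mR^p$ to order $mR^{p/2}$.

### 2.1. More Preliminaries

For a positive integer $n$, divide $[0,1]^p$ into $N=n^p$ cubes of side $1/n$, with centers $x_1,\dots,x_N$. For $u\in[-1,1]^N$ define
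$$f_u(x):=\frac k{2n}\sum_{i=1}^Nu_i\,\bigl(1-2n\|x-x_i\|\bigr)_+.$$
This function is $k$-Lipschitz on each cube and vanishes on the cube boundaries, so $f_u\in F_k$. The map $u\mapsto f_u$ is linear and continuous. On the input $(f_{u_1},\dots,f_{u_m})$ we have $z=\frac k{2n}\mu$, where
$$\mu:=\max\Bigl\{0,\ \max_i\sum_{j=1}^m(u_j)_i\Bigr\}.$$
If an $\varepsilon$-protocol receives the same answers on two such inputs, their values of $z$ differ by at most $2\varepsilon$. Their values $\mu,\mu'$ therefore satisfy
$$|\mu-\mu'|\le\frac{4nm}R.\tag{2.4}$$

Each question concerns one memory. Hence, if we choose for each memory any function consistent with the answers that memory gave during a run, the resulting input produces the same run.

The theorems will follow from three propositions.

**PROPOSITION 3.** *The upper bounds in (2.2) and (2.3) hold for $m\ge2$ and $R\ge4$.*

**PROPOSITION 4.** *Let $m\ge2$, $n\ge2$, $N=n^p$, and $T=\lfloor\log N\rfloor$. Then*
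$$\Gamma_m(\varepsilon,k)\ge(m-1)\log N-m\Bigl(3+\log(T+1)+\frac{4n(T+1)}R\Bigr).\tag{2.5}$$

**PROPOSITION 5.** *The lower bound in (2.3) holds for $m\ge2$ and $R\ge384$.*

## 3. THE PROOF OF THE MAIN RESULT

### 3.1. The Protocols

*Proof (Proposition 3).* We first give a version of the recovery method of Krieg, Novak, and Ullrich. Let $v\in\mathbb R^N$ and $\eta>0$. For $s=0,\dots,N$ put
$$G_s=\eta\Bigl(\mathbb Z+\frac s{N+1}\Bigr),\qquad d_s(v)=\min_i\operatorname{dist}(v_i,G_s),\qquad\theta=\frac\eta{2(N+1)}.$$
Call $s$ *good* if $d_s(v)\ge\theta$. Each of the $N$ coordinates is at distance less than $\theta$ from at most one $G_s$, so some $s$ is good.

The set $\{d_s\ge\theta\}$ is a union of closed cubes of side less than $\eta$, at mutual distances at least $2\theta$. By the Tietze theorem there is a continuous $L_s:\mathbb R^N\to\mathbb R$ taking distinct constant values on these cubes. If $s$ is good, then $L_s(v)$ determines $v$ within $\eta$.

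The value $\max_{s\in S}d_s(v)$ tells whether a set $S$ contains a good index. Bisection therefore recovers $v$ with $\lceil\log(N+1)\rceil+1\le\log N+2$ questions.

For $r$ rounds, let $b=\lceil(N+1)^{1/r}\rceil$. In each of the first $r-1$ rounds, split the candidates into at most $b$ nearly equal groups, test every group, and keep one containing a good index. At most $b$ candidates remain. In the last round ask for $d_s(v)$ and $L_s(v)$ for each of them. This uses at most $(r+1)b\le4r(N+1)^{1/r}$ questions.

Now take $n=\lfloor R/4\rfloor+1$, so that $R/4<n\le R/2$. Let $z_0=\max_i\sum_jf_j(x_i)$. Then $z_0\le z\le z_0+mk/(2n)$, so $z_0+mk/(4n)$ approximates $z$ within $mk/(4n)<\varepsilon$. It suffices to find $z_0$ within $m\eta$, where $\eta=(\varepsilon-mk/(4n))/m$.

In the fully adaptive case, recover $(f_j(x_i))_i$ within $\eta$ for each $j<m$, and call the result $\hat v_j$. Then ask $\mathrm{ME}_m$ for
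$$\max_i\Bigl(f_m(x_i)+\sum_{j<m}(\hat v_j)_i\Bigr).$$
The number of messages is at most $(m-1)(\log N+2)+1\le(m-1)(p\log R+2)$.

With $r$ rounds, recover all $m$ vectors in parallel and use $N+1\le R^p$. ∎

### 3.2. Two Lemmas on Covers

Let $\Omega$ be a compact metric space. For compact $A\subseteq\Omega$, let $A^\delta$ be its closed $\delta$-neighborhood in $\Omega$, with $\emptyset^\delta=\emptyset$. A finite family of sets has *order at most $q$* if no point belongs to more than $q$ of them. By compactness, replacing finitely many compact sets by small enough neighborhoods does not increase the order.

Call a family $\mathcal S$ of compact subsets of $\Omega$ *stable* if it has the following three properties:

- It contains $\emptyset$.
- It contains every compact subset of each of its members.
- For each member $A$, it contains $A^\delta$ for some $\delta>0$.

For compact $Y\subseteq\Omega$, let $\operatorname{ord}_{\mathcal S}Y$ be the least order of a finite family of members of $\mathcal S$ that covers $Y$. It is $\infty$ if there is no such family, and $0$ if $Y=\emptyset$.

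**LEMMA 6** (after Gromov). *Let $\mathcal S$ be stable, let $Y\subseteq\Omega$ be compact, and let $\psi$ be a continuous map from $Y$ to a compact polyhedron $P$ of dimension at most $d$. If every fiber of $\psi$ has $\operatorname{ord}_{\mathcal S}\le q$, then $\operatorname{ord}_{\mathcal S}Y\le(d+1)q$.*

*Proof.* For $\xi\in P$, enlarge slightly the sets of a cover of $\psi^{-1}(\xi)$. This gives a finite family $\mathcal C_\xi\subseteq\mathcal S$ of order at most $q$ that covers a neighborhood of the fiber. By compactness it covers $\psi^{-1}(V_\xi)$ for some open $V_\xi\ni\xi$.

Since $\dim P\le d$, there is a finite closed cover $\{D_l\}$ of $P$, of order at most $d+1$, with each $D_l$ contained in some $V_{\xi_l}$. The sets $C\cap\psi^{-1}(D_l)$ with $C\in\mathcal C_{\xi_l}$ belong to $\mathcal S$, cover $Y$, and have order at most $(d+1)q$. ∎

The lemma applies in particular to continuous maps into $\mathbb R^d$, since their images lie in a cube.

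Let $Q=[0,1]^N$. Call a coordinate *fractional* if it lies in $(0,1)$. Let $Q(q)$ be the compact set of points of $Q$ with fewer than $q$ fractional coordinates.

**LEMMA 7.** *Let a nonempty compact set $Y\subseteq\Omega$ be covered by compact sets $A_1,\dots,A_M$ of order at most $q$. Let $a\in Q$, $w_1,\dots,w_M\in\mathbb R^N$, and $\delta>0$. Then there are vectors $w'_\nu$ with $\|w'_\nu-w_\nu\|\le\delta$, a compact polyhedron $P$ of dimension at most $q-1$, and continuous maps*
$$\psi:Y\to P,\qquad\gamma:P\to Q(q)$$
*such that for every $\xi\in P$ some index $\nu$ satisfies*
$$\psi^{-1}(\xi)\subseteq A_\nu^\delta\qquad\text{and}\qquad\langle w'_\nu,\gamma(\xi)-a\rangle\le0.\tag{3.1}$$

*Proof.* After decreasing $\delta$, we may assume that the sets $A_\nu^\delta$ have order at most $q$. Let $P$ be the set of probability vectors in $\mathbb R^M$ with at most $q$ nonzero entries. Let $\psi(\omega)$ be the probability vector proportional to
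$$\bigl((\delta-\operatorname{dist}(\omega,A_\nu))_+\bigr)_{\nu=1}^M.$$
Then $\psi$ maps $Y$ continuously into $P$, and $\psi^{-1}(\xi)\subseteq A_\nu^\delta$ whenever $\xi_\nu>0$.

Choose the $w'_\nu$ so that every square submatrix of the $N\times M$ matrix with these columns is nonsingular. Such matrices are dense. Put $W(\xi)=\sum_\nu\xi_\nu w'_\nu$. If $\xi$ has exactly $s$ nonzero entries, then $W(\xi)$ cannot have $s$ zero coordinates. So for $\xi\in P$ it has fewer than $q$ zero coordinates. By compactness there is $\theta>0$ such that, for every $\xi\in P$, fewer than $q$ indices satisfy $|W_i(\xi)|<\theta$.

Let $\gamma_i(\xi)$ be the point of $[0,1]$ nearest to $a_i-W_i(\xi)/\theta$. It is $0$ or $1$ whenever $|W_i(\xi)|\ge\theta$, so $\gamma(\xi)\in Q(q)$. Also $W_i(\xi)(\gamma_i(\xi)-a_i)\le0$ for every $i$. Summing over $i$ gives
$$\sum_\nu\xi_\nu\langle w'_\nu,\gamma(\xi)-a\rangle\le0.$$
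Hence some $\nu$ with $\xi_\nu>0$ satisfies (3.1). ∎

### 3.3. An Adversary for One Memory

The hard function at each memory will be built from $T$ layers. At each question the adversary fixes one more layer, starting with the sparsest. It has to fix that layer so as to avoid the places where the other functions are large, and it has to remain able to do the same later. We now show that this is possible.

Let $\Omega=Q^T$, and write its points as $\omega=(\omega^0,\dots,\omega^{T-1})$. For $0\le t<T$ and $w\in\mathbb R^N$ put
$$a_t:=2^{t-T}(1,\dots,1),\qquad H_t(w):=\{y\in Q(2^t):\langle w,y-a_t\rangle\le0\}.$$

We define *$t$-alive* compact subsets of $\Omega$ by downward induction on $t$. A compact set is $T$-alive if it is nonempty. For $t<T$, a compact set $A$ is $t$-alive if, for every $w\in\mathbb R^N$ and every continuous $\varphi:\Omega\to\mathbb R$, there are $y\in H_t(w)$ and $c\in\mathbb R$ such that the slice
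$$\{\omega\in A:\ \omega^t=y,\ \varphi(\omega)=c\}\tag{3.2}$$
is $(t+1)$-alive.

Let $\mathcal D_t$ be the family of compact sets that are not $t$-alive. For $t<T$, each $A\in\mathcal D_t$ has a *witness*. This is a pair $(w,\varphi)$ for which all slices (3.2) with $y\in H_t(w)$ and $c\in\mathbb R$ belong to $\mathcal D_{t+1}$.

**LEMMA 8.** *Each $\mathcal D_t$ is stable. Moreover, if $t<T$ and $(w,\varphi)$ is a witness for $A\in\mathcal D_t$, then for all small $\delta>0$, every pair $(w',\varphi)$ with $\|w'-w\|\le\delta$ is a witness for $A^\delta$.*

*Proof.* The family $\mathcal D_T=\{\emptyset\}$ is stable. Suppose that $\mathcal D_{t+1}$ is stable. Then $\emptyset\in\mathcal D_t$, and a witness for a set is a witness for its compact subsets. It remains to prove the last assertion.

If it fails, there are $\delta_l\to0$, $w_l\to w$, $y_l\in H_t(w_l)$, and $c_l\in\mathbb R$ such that the sets
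$$B_l=\{\omega\in A^{\delta_l}:\omega^t=y_l,\ \varphi(\omega)=c_l\}$$
are all $(t+1)$-alive. They are nonempty, so the $c_l$ are bounded. Passing to a subsequence, we may assume that $y_l\to y$ and $c_l\to c$. Then $y\in H_t(w)$.

The slice $B$ of $A$ given by (3.2) therefore belongs to $\mathcal D_{t+1}$, and so does $B^\delta$ for some $\delta>0$. Every limit point of a sequence $\omega_l\in B_l$ lies in $B$. By compactness, $B_l\subseteq B^\delta$ for large $l$. Thus $B_l\in\mathcal D_{t+1}$, a contradiction. ∎

**LEMMA 9.** *The space $\Omega$ is $0$-alive.*

*Proof.* Suppose that $\Omega\in\mathcal D_0$. We construct continuous maps $g_0,\dots,g_{T-1}:\Omega\to Q$ such that the compact sets
$$Y_t:=\{\omega\in\Omega:\ \omega^s=g_s(\omega)\text{ for all }s<t\}$$
satisfy
$$\operatorname{ord}_{\mathcal D_t}Y_t\le2^t,\qquad t=0,\dots,T.\tag{3.3}$$
Each $Y_t$ is nonempty, by Brouwer's theorem applied to the map
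$$\omega\mapsto\bigl(g_0(\omega),\dots,g_{t-1}(\omega),\omega^t,\dots,\omega^{T-1}\bigr).$$
Since $\mathcal D_T=\{\emptyset\}$, the case $t=T$ of (3.3) will be a contradiction.

For $t=0$, (3.3) holds by assumption. Suppose that it holds for some $t<T$. Cover $Y_t$ by sets $A_1,\dots,A_M\in\mathcal D_t$ of order at most $2^t$, with witnesses $(w_\nu,\varphi_\nu)$. Choose $\delta$ so that Lemma 8 applies to all of them. Apply Lemma 7 with $q=2^t$ and $a=a_t$, obtaining $w'_\nu$, $P$, $\psi$, and $\gamma$. Let $g_t:\Omega\to Q$ be a continuous extension of $\gamma\circ\psi:Y_t\to Q$, which exists by the Tietze theorem.

Fix $\xi\in P$, let $\nu$ be as in (3.1), and put $Z=Y_{t+1}\cap\psi^{-1}(\xi)$. Then $Z\subseteq A_\nu^\delta$. On $Z$ the layer $\omega^t$ has the constant value $\gamma(\xi)$, which belongs to $H_t(w'_\nu)$. As $(w'_\nu,\varphi_\nu)$ is a witness for $A_\nu^\delta$, every level set of $\varphi_\nu$ on $Z$ belongs to $\mathcal D_{t+1}$.

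Lemma 6, applied to $\varphi_\nu$ on $Z$, gives $\operatorname{ord}_{\mathcal D_{t+1}}Z\le2$. Now apply Lemma 6 to $\psi$ on $Y_{t+1}$. Since $\dim P\le2^t-1$, it gives $\operatorname{ord}_{\mathcal D_{t+1}}Y_{t+1}\le2^{t+1}$. This completes the induction. ∎

The important point in this proof is that fixing a layer does not increase the order. On $Y_{t+1}$ the new layer is already a function of $\psi$. Only the question doubles the order, and this is what produces the exact leading constant in Theorem 1.

We also need to know that an alive set leaves its next layer uncertain at most coordinates.

**LEMMA 10.** *Let $2^T\le N$ and $t<T$, and let $A$ be $t$-alive. Put $h_i=\max_{\omega\in A}\omega_i^t$. Then all $h_i$ are positive, and*
$$\frac1N\sum_{i=1}^N\log h_i\ge-2.$$

*Proof.* Let $J$ index the $s$ smallest of the $h_i$, and let $h=\max_{i\in J}h_i$. We show that $h\ge s/N$. We may assume that $h<1$.

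Use the definition of a $t$-alive set with $\varphi$ constant and with $w$ equal to minus the indicator vector of $J$. We obtain $\omega\in A$ such that $y=\omega^t$ lies in $Q(2^t)$ and
$$\sum_{i\in J}y_i\ge s\,2^{t-T}.$$
No $y_i$ with $i\in J$ equals $1$, so fewer than $2^t$ of them are nonzero. Their sum is therefore at most $2^th$, and $h\ge s2^{-T}\ge s/N$.

Consequently $\prod_ih_i\ge N!/N^N\ge e^{-N}>4^{-N}$. ∎

### 3.4. The Direct-Sum Bound

*Proof (Proposition 4).* For $\omega\in\Omega$ and $1\le i\le N$ define
$$E_i(\omega):=1+\sum_{t=0}^{T-1}2^{T-t}\omega_i^t,\qquad u_i(\omega):=\frac{\log E_i(\omega)}{T+1}.$$
Since $1\le E_i<2^{T+1}$, the map $u$ sends $\Omega$ continuously into $Q$. We use inputs in which $\mathrm{ME}_j$ stores $f_{u(\omega_j)}$ for some $\omega_j\in\Omega$. Every question then becomes a continuous function on $\Omega$.

Fix an $\varepsilon$-protocol. The proof has three steps:

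1. We describe answers under which a certain potential never increases.
2. We find an input consistent with these answers whose maximum is small.
3. We find another whose maximum is large unless many questions were asked.

**1. The answers.** For each $j$ the adversary maintains a compact set $A_j\subseteq\Omega$, all of whose points are consistent with the answers of $\mathrm{ME}_j$. Suppose that $\mathrm{ME}_j$ has answered $t_j$ questions, and let $s_j=\min(t_j,T)$. The invariant is that $A_j$ is $s_j$-alive and that the layers $0,\dots,s_j-1$ are constant on it. By Lemma 9 we may start with $A_j=\Omega$.

Let $\bar\omega_j\in\Omega$ have these constant layers, followed by $a_{s_j},\dots,a_{T-1}$. The point $\bar\omega_j$ need not belong to $A_j$. Define
$$\Phi:=\sum_{i=1}^N\prod_{j=1}^mE_i(\bar\omega_j).$$
Initially every factor equals $T+1$, so $\Phi=N(T+1)^m$.

Suppose that a question $\varphi$ is put to $\mathrm{ME}_j$ when $s_j=t<T$. Set
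$$w_i=\prod_{l\ne j}E_i(\bar\omega_l).$$
Choose $y\in H_t(w)$ and $c$ such that the slice (3.2) of $A_j$ is $(t+1)$-alive. Answer $c$, and replace $A_j$ by this slice. Layer $t$ of $\bar\omega_j$ changes from $a_t$ to $y$, so $\Phi$ changes by
$$2^{T-t}\langle w,y-a_t\rangle\le0.$$
If $s_j=T$, then $A_j$ is a single point, and the adversary answers truthfully.

All the $A_j$ remain nonempty, so at every stage the run is that of an actual input. From now on, let $A_j$ and $t_j$ denote their values when the protocol stops.

**2. An input with a small maximum.** Continue the adversary's procedure with constant questions until all layers at all memories have been fixed. This yields points $\omega_j\in A_j$ with
$$\sum_i\prod_jE_i(\omega_j)\le N(T+1)^m.$$
Each term of the sum obeys the same bound. Taking logarithms, the value $\mu$ of this input satisfies
$$(T+1)\mu\le\log N+m\log(T+1).\tag{3.4}$$

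**3. An input with a large maximum.** For every $j$ we have
$$\frac1N\sum_{i=1}^N\max_{\omega\in A_j}\log E_i(\omega)\ge T-t_j-2.\tag{3.5}$$
If $t_j<T$, this follows from Lemma 10 and the inequality $E_i(\omega)\ge2^{T-t_j}\omega_i^{t_j}$. If $t_j\ge T$, it follows from $E_i\ge1$.

Sum (3.5) over $j$, and choose a coordinate $i$ at which the sum is at least its average. For each $j$, choose $\omega'_j\in A_j$ maximizing $E_i$. The value $\mu'$ of the resulting input satisfies
$$(T+1)\mu'\ge mT-\sum_jt_j-2m.\tag{3.6}$$

Both inputs produce the same run. Combining (2.4), (3.4), and (3.6) gives
$$\sum_jt_j\ge mT-\log N-m\Bigl(2+\log(T+1)+\frac{4n(T+1)}R\Bigr).$$
Since $T\ge\log N-1$, this proves (2.5). ∎

### 3.5. Protocols with Few Rounds

*Proof (Proposition 5).* Take $n=\lfloor R/48\rfloor\ge R/96$. In this proof the ambient space for Lemmas 6 and 7 is $Q$.

Call a compact set $A\subseteq Q$ *narrow* if, for at least $N/2$ indices $i$, it misses at least one of the facets $\{y_i=0\}$ and $\{y_i=1\}$. The narrow sets form a stable family, and we write $\operatorname{ord}$ for the corresponding order. It is finite, because small cubes are narrow. We claim that
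$$\operatorname{ord}Q>N/4.\tag{3.7}$$

Suppose that narrow sets $A_\nu$ cover $Q$ with order $q\le N/4$. Let the $i$th coordinate of $w_\nu$ be $1$ if $A_\nu$ misses $\{y_i=0\}$, be $-1$ if it misses only $\{y_i=1\}$, and be $0$ otherwise. Let $a=(1/2,\dots,1/2)$. Choose $\delta\le1/N$ so small that each $A_\nu^\delta$ misses the same facets as $A_\nu$.

Let $y\in A_\nu^\delta\cap Q(q)$. Among the coordinates where $w_\nu$ is nonzero, each nonfractional one contributes $1/2$ to $\langle w_\nu,y-a\rangle$, and each fractional one contributes at least $-1/2$. Hence
$$\langle w_\nu,y-a\rangle\ge N/4-(q-1)\ge1.$$
It follows that $\langle w',y-a\rangle\ge1/2$ whenever $\|w'-w_\nu\|\le\delta$. Now apply Lemma 7 with $Y=Q$, and let $y$ be a fixed point of $\gamma\circ\psi$. Then (3.1), with $\xi=\psi(y)$, contradicts the last inequality. This proves (3.7).

Group the memories into $\lfloor m/2\rfloor\ge m/3$ pairs, and give the zero function to the remaining memory if $m$ is odd. Each pair holds $(f_y,f_{-y})$ for its own $y\in Q$. All these inputs have $\mu=0$.

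For each pair, the adversary maintains a compact set $A$ of consistent values of $y$, initially $Q$. If the two memories together receive $b$ questions in a round, these questions define a continuous map $A\to\mathbb R^b$. The adversary answers with a fiber of maximal order. By Lemma 6, that order is at least $(\operatorname{ord}A)/(b+1)$.

Suppose that a pair receives $b_1,\dots,b_r$ questions in the $r$ rounds. Call it *cheap* if $\prod_s(b_s+1)\le N/4$. By (3.7), the final set of a cheap pair has order greater than $1$, so it is not narrow. It therefore meets both opposite facets in more than $N/2$ coordinates.

If there are $\ell$ cheap pairs, some coordinate $i$ has this property for at least $\ell/2$ of them. Give each of those pairs the functions $(f_y,f_{-y'})$, where $y$ and $y'$ belong to its final set, $y_i=1$, and $y'_i=0$. Give the other pairs opposite functions from their final sets. This input produces the same run and has $\mu\ge\ell/2$. By (2.4),
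$$\ell\le8nm/R\le m/6.$$

At least $m/6$ pairs are therefore not cheap. By the arithmetic–geometric mean inequality, each of them receives at least $r((N/4)^{1/r}-1)$ questions. Finally, $N/4\ge(R/384)^p$. ∎

Theorem 2 follows from Propositions 3 and 5.

To finish the proof of Theorem 1, apply Proposition 4 with $n=\lfloor R/\log R\rfloor$. For $R\ge4$ we have $2\le n\le R/2$ and $n\ge R/(2\log R)$. Hence
$$T+1\le p\log R,\qquad\log N\ge p(\log R-\log\log R-1).$$
The expression in large parentheses in (2.5) is at most
$$3+\log p+\log\log R+4p\le p\,(7+\log\log R).$$
Since $m\le2(m-1)$, we obtain
$$\Gamma_m(\varepsilon,k)\ge(m-1)\,p\,(\log R-3\log\log R-15).$$
Together with Proposition 3, this proves Theorem 1. ∎

## 4. CONCLUSION

When the messages are arbitrary continuous functionals, deterministic maximization of a sum of $m\ge2$ Lipschitz functions costs, to leading order as $R\to\infty$, as much as reconstructing $m-1$ of them. The answers of some memories can spare the PE one reconstruction, and asymptotically no more.

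Determinism is essential. With a random grid shift, one message from each memory suffices with high probability (Krieg, Novak, and Ullrich, 2024, Remark 5).

Two questions are left open. The first is whether the term $\log\log R$ in Theorem 1 can be removed. The second concerns the division of the load. Theorem 1 bounds the total number of messages, and the protocol of Proposition 3 leaves one channel almost idle. It would be interesting to know whether the same total can be spread evenly over all $m$ channels.

## REFERENCES

1. H. Abelson, Lower bounds on information transfer in distributed computations, *J. Assoc. Comput. Mach.* **27** (1980), 384–392.
2. A. Balitskiy and A. Berdnikov, Waist of maps measured via Urysohn width, arXiv:2009.04558, 2020.
3. J. Beck and T. Fiala, "Integer-making" theorems, *Discrete Appl. Math.* **3** (1981), 1–8.
4. M. Braverman, F. Ellen, R. Oshman, T. Pitassi, and V. Vaikuntanathan, Tight bounds for set disjointness in the message passing model, arXiv:1305.4696, 2013.
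5. P. Erdős and J. L. Selfridge, On a combinatorial game, *J. Combin. Theory Ser. A* **14** (1973), 298–301.
6. M. Gromov, Width and related invariants of Riemannian manifolds, *Astérisque* **163–164** (1988), 93–109.
7. R. Karasev, Covering dimension using toric varieties, arXiv:1307.3437, 2013.
8. D. Krieg, E. Novak, and M. Ullrich, How many continuous measurements are needed to learn a vector?, arXiv:2412.06468, 2024 (revised 2026).
9. D. Krieg and M. Ullrich, Approximation of functions: Optimal sampling and complexity, *Acta Numer.* **35** (2026), 273–457.
10. Z. Q. Luo and J. N. Tsitsiklis, On the communication complexity of solving a polynomial equation, *SIAM J. Comput.* **20** (1991), 936–950.
11. M. Mesbahi and G. P. Papavassilopoulos, On the communication complexity of Lipschitzian optimization for the coordinated model of computation, *J. Complexity* **16** (2000), 459–473.
12. J. M. Phillips, E. Verbin, and Q. Zhang, Lower bounds for number-in-hand multiparty communication complexity, made easy, *in* "Proceedings of 23rd SODA," 2012; arXiv:1107.2559.
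13. M. Ullrich, A Borsuk–Ulam theorem for adaptive continuous measurements, arXiv:2610.33781, 2026.
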